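# A hybrid argument for the equivalence of Single-Topic and LDA topic reconstruction

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of a theorem of Chierichetti, Panconesi and Vattani: at every document length, a set of topics is identifiable under Latent Dirichlet Allocation (LDA) exactly when it is identifiable under the uniform Single Topic model. We join the two models by a chain of hybrids. One conditional expectation shows that adjacent hybrids determine each other once shorter documents are accounted for. The two reductions are the two ways of traversing the chain.

The argument needs no enumeration of permutations or partitions and no integral transform, and the reductions take polynomially many arithmetic operations. We then deduce the explicit formula of the same authors, and their threshold on the document length.

## 1 Introduction

The subject of this paper is topic reconstruction, the task of recovering hidden topics from the documents they generate. Chierichetti, Panconesi and Vattani [6] proved that this task is the same in two models that look quite different, LDA [4] and the uniform single-topic model. Our aim is a simpler proof of their theorem.

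Both models start from $K$ topics, each a probability distribution over a vocabulary. A single-topic document takes all its words from one topic, chosen uniformly at random. An LDA document first draws topic weights from a symmetric Dirichlet distribution of parameter $\alpha$, and then uses these weights to choose a separate topic for each word. The theorem says that, given the number $K\alpha$, the distribution of the documents of length $\ell$ in either model can be computed from the one in the other model. Nothing is assumed about the topics or about $\ell$.

Our idea is to move from one model to the other a word at a time. In the $n$th *hybrid*, the first $n$ words choose their topics as in LDA, while the remaining $\ell-n$ words form a block that makes one such choice jointly. Hybrid $0$ is the single-topic model, and hybrid $\ell-1$ is LDA. By Pólya's urn rule, the topic of the block is either a fresh uniform topic or a copy of the topic of an earlier word. In the first case the document falls apart into two independent, shorter documents. In the second case the block gains a word, and we are in hybrid $n-1$. This dichotomy is a linear equation between adjacent hybrids, and it can be solved for either of them.

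Section 2 compares this argument with the existing ones. Section 3 fixes the notation and proves the urn rule. Section 4 proves the equivalence, and Section 5 applies it to identifiability.

## 2 Related Work

We discuss only work that bears on the proof of the equivalence. For documents of length at most three, the relation between the two models underlies the spectral algorithm of Anandkumar et al. [2]. Almanza et al. [1] use the reduction to design reconstruction algorithms. For arbitrary lengths we know of three routes.

The first is enumerative. The proof in [6] expands the LDA probability over all $K^\ell$ topic assignments, matches it with a sum over permutations by means of Stirling numbers, and inverts the result by induction. Do et al. [9] allow asymmetric Dirichlet parameters and give formulas in both directions as sums over set partitions. They note that the forward formula follows from [10, Proposition 4.7], and that its coefficients are the partition probabilities of the Chinese restaurant process. Running that process gives a probabilistic version of this route, in which one tracks a random partition of all $\ell$ positions.

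The second route is through the Markov–Krein identity of Cifarelli and Regazzini [7], which has a short proof by gamma processes [15]. One takes the logarithm of a generating series and compares coefficients. Nguyen and Ho [13] apply this method to LDA. The gamma cumulants of Podosinnikova et al. [14] are a low-order form of the same idea.

The third route starts from a distributional equation satisfied by the Dirichlet law and takes its moments. This is done by Hjort and Ongaro [11], and by Dello Schiavo and Lytvynov [8]. The second and third routes lead to the recurrence (5) below; see [8, Eq. (3.6)], [9, Proposition 2] and [13, Eq. (7)].

Our ingredients are classical as well. The urn rule, with its "fresh or copied" reading, is that of Pólya and of Blackwell and MacQueen [3]. The chain follows the pattern of the telescoping proof of Newton's identities (see Mead [12]), which corresponds formally to $\alpha=-1$. Our Equation (2) is also akin to the contiguous relations for Carlson's Dirichlet averages [5].

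What we contribute is the hybrid proof of the equivalence, which we have not seen elsewhere. Each of the three routes builds an auxiliary structure, derives from it a full expansion of the LDA moments, and then solves that expansion. We need neither the structure nor the expansion: we apply the urn rule once and use symmetry.

## 3 Preliminaries

Let $\mathcal V=[m]$ be the vocabulary, and let $\mathcal T=\{p_1,\dots,p_K\}$ be a family of probability distributions on $\mathcal V$, with repetitions allowed. A document of length $\ell$ is a sequence $d=(d(1),\dots,d(\ell))\in\mathcal V^\ell$. Throughout, $\alpha>0$ and
$$c:=K\alpha .$$

**The uniform single-topic model.** Choose $k\in[K]$ uniformly, and draw $\ell$ words independently from $p_k$. We call the resulting distribution $\mathcal S^{\mathcal T}_\ell$.

**The LDA model.** The Dirichlet distribution with parameters $\beta_1,\dots,\beta_K>0$ has density $\prod_k\theta_k^{\beta_k-1}/B(\beta)$ on the probability simplex, where $B(\beta)=\prod_k\Gamma(\beta_k)\big/\Gamma(\sum_k\beta_k)$. Draw $\theta$ from it with all parameters equal to $\alpha$. Given $\theta$, draw indices $Z_1,Z_2,\dots\in[K]$ independently with law $\theta$. Given the indices, draw the words independently, the $i$th from $p_{Z_i}$. We call the distribution of the first $\ell$ words $\mathcal D^{\mathcal T,\alpha}_\ell$.

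Since the $Z_i$ are i.i.d. given $\theta$, they are *exchangeable*: permuting them does not change their joint law.

### 3.1 Notation

Word order is irrelevant in both models, so we record distributions as polynomials in commuting variables $x_1,\dots,x_m$. The *polynomial of* a function $f:\mathcal V^n\to\mathbf R$ is
$$\sum_{d\in\mathcal V^n}f(d)\,x_{d(1)}\cdots x_{d(n)} .$$
If $f$ ignores word order, then $f$ and its polynomial determine each other, because the coefficient of $x_{d(1)}\cdots x_{d(n)}$ is $f(d)$ times the number of distinct reorderings of $d$.

The polynomial of the $k$th topic is $t_k:=\sum_w p_k(w)x_w$. Put $Y_i:=t_{Z_i}$. Drawing words independently multiplies their polynomials, so the polynomials of $\mathcal S^{\mathcal T}_n$ and $\mathcal D^{\mathcal T,\alpha}_n$ are
$$S_n=\frac1K\sum_{k=1}^K t_k^{\,n}\qquad\text{and}\qquad D_n=E[Y_1\cdots Y_n].$$
Expectations of polynomials are taken coefficient by coefficient.

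### 3.2 The urn rule

We need just one property of the Dirichlet distribution.

**Lemma 1** (Pólya's urn rule). *For all integers $n\ge0$ and $j\ge 1$,*
$$(c+n)\,E\big[Y_{n+1}^{\,j}\mid Z_1,\dots,Z_n\big]=c\,S_j+\sum_{i=1}^nY_i^{\,j}.\tag{1}$$

*Proof.* Suppose that $k$ occurs $n_k$ times among $Z_1,\dots,Z_n$. By Bayes' rule, the conditional density of $\theta$ is proportional to $\prod_k\theta_k^{\alpha+n_k-1}$, so it is Dirichlet with parameters $\beta_k=\alpha+n_k$. The conditional probability of $Z_{n+1}=k$ is the mean of $\theta_k$ under this density. Writing $e_k$ for the $k$th unit vector and using $\Gamma(s+1)=s\Gamma(s)$, this mean is
$$\frac{B(\beta+e_k)}{B(\beta)}=\frac{\alpha+n_k}{c+n}.$$
Hence the left side of (1) is $\sum_k(\alpha+n_k)\,t_k^{\,j}$, which is the right side. □

## 4 Equivalence of the Two Models

We now define the hybrids, prove the equation that links adjacent ones, and read both reductions off it.

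**Definition 2.** *The hybrids of length $\ell\ge1$ are the polynomials*
$$H_n:=E\big[Y_1\cdots Y_n\cdot Y_{n+1}^{\,\ell-n}\big],\qquad 0\le n\le \ell-1 .$$

For instance, the hybrids of length three are $E[Y_1^3]$, $E[Y_1Y_2^2]$ and $E[Y_1Y_2Y_3]$.

**Theorem 3.** *The hybrids of length $\ell$ satisfy $H_0=S_\ell$, $H_{\ell-1}=D_\ell$, and*
$$(c+n)\,H_n=n\,H_{n-1}+c\,D_n\,S_{\ell-n}\qquad(1\le n\le\ell-1).\tag{2}$$

*Proof.* We have $H_0=S_\ell$ by (1) with $n=0$, and $H_{\ell-1}=D_\ell$ by definition. Take $j=\ell-n$ in (1), multiply by $Y_1\cdots Y_n$, and take expectations:
$$(c+n)\,H_n=c\,D_n\,S_{\ell-n}+\sum_{i=1}^nE\big[Y_1\cdots Y_n\cdot Y_i^{\,\ell-n}\big].$$
By exchangeability, each term of the sum equals $E[Y_1\cdots Y_{n-1}\cdot Y_n^{\,\ell-n+1}]=H_{n-1}$. □

**Corollary 4.** *For every $\ell\ge1$, each of $\mathcal S^{\mathcal T}_\ell$ and $\mathcal D^{\mathcal T,\alpha}_\ell$ can be computed from the other and the number $K\alpha$.*

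*Proof.* We use induction on $\ell$, starting from $S_1=D_1$. The given distribution yields the shorter distributions of its own model, by discarding final words. By induction we therefore know $S_n$ and $D_n$ for all $n<\ell$, and with them the last term of (2). Since $n$ and $c+n$ are nonzero, (2) gives either of $H_{n-1}$ and $H_n$ from the other. So we can walk from $H_0=S_\ell$ to $H_{\ell-1}=D_\ell$, or back. □

The computation depends on the topics only through its input. Applying it to two families gives the equivalence.

**Theorem 5** (Chierichetti, Panconesi and Vattani). *For any two families $\mathcal T,\mathcal T'$ of $K$ topics, any $\alpha>0$ and any $\ell\geq 1$,*
$$\mathcal S^{\mathcal T}_\ell=\mathcal S^{\mathcal T'}_\ell\iff\mathcal D^{\mathcal T,\alpha}_\ell=\mathcal D^{\mathcal T',\alpha}_\ell .$$

Corollary 4 and Theorem 5 are Corollary 6 and Theorem 7 of [6], so the proof of the main result is complete. We add two remarks.

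**Efficiency.** A distribution at length $\ell$ is specified by $N=\binom{m+\ell-1}{\ell}\le m^\ell$ numbers, one for each multiset of words. Over all lengths up to $\ell$, either reduction uses (2) exactly $\binom\ell2$ times. Each use multiplies two polynomials with at most $N$ coefficients. Discarding a final word costs $O(mN)$ operations, and $m\le N$. The total is $O(\ell^2N^2)$ arithmetic operations.

**Asymmetric parameters.** For Dirichlet parameters $\alpha_1,\dots,\alpha_K$, put $c=\sum_k\alpha_k$, and let the single-topic model choose topic $k$ with probability $\alpha_k/c$. The proof of Lemma 1 holds with $\alpha_k$ in place of $\alpha$, and the rest is unchanged. This gives the equivalence in the setting of [9].

### 4.1 The permutation formula

The proof in [6] rests on an explicit formula, their Theorem 5. We did not need it, but it also follows from (2). Write $c^{\overline n}=c(c+1)\cdots(c+n-1)=\Gamma(c+n)/\Gamma(c)$. For a permutation $\pi$, let $\mathcal C_\pi$ be the set of its cycles. For a set $C$ of positions, let $d_{|C}$ be the subdocument of $d$ on those positions.

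**Corollary 6.** *For every $d\in\mathcal V^\ell$,*
$$\mathcal D^{\mathcal T,\alpha}_\ell(d)=\frac1{c^{\overline\ell}}\sum_{\pi\in\mathrm{Sym}([\ell])}\ \prod_{C\in\mathcal C_\pi}\Big(c\,\mathcal S^{\mathcal T}_{|C|}(d_{|C})\Big).\tag{3}$$

*Proof.* Both sides ignore word order, since reordering $d$ only conjugates $\pi$. It is therefore enough to compare their polynomials. The cycles of $\pi$ partition the positions, so the claim is that $W_\ell=P_\ell$, where $W_0=P_0=1$ and
$$W_n:=\frac{c^{\overline n}}{n!}\,D_n,\qquad P_n:=\frac1{n!}\sum_{\pi\in\mathrm{Sym}([n])}\ \prod_{C\in\mathcal C_\pi}\big(c\,S_{|C|}\big).\tag{4}$$
Multiplying (2) by $c^{\overline n}/n!$ gives
$$\frac{c^{\overline{n+1}}}{n!}H_n-\frac{c^{\overline n}}{(n-1)!}H_{n-1}=c\,S_{\ell-n}W_n .$$
Summed over $1\le n\le\ell-1$, the left side telescopes to $\ell\,W_\ell-c\,S_\ell$. Thus
$$\ell\,W_\ell=\sum_{n=0}^{\ell-1}c\,S_{\ell-n}W_n.\tag{5}$$
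On the other hand, there are $(\ell-1)!/n!$ cycles of length $\ell-n$ through a given point of $[\ell]$, and the other $n$ points can be permuted freely. Hence
$$\ell!\,P_\ell=\sum_{n=0}^{\ell-1}\frac{(\ell-1)!}{n!}\cdot c\,S_{\ell-n}\cdot n!\,P_n .$$
So the $P_n$ also satisfy (5), and $W_\ell=P_\ell$ by induction. □

## 5 Identifiability and Document Length

The main application in [6] is that identifiability begins at length $K$. The polynomial notation shortens this proof too. The use of Newton's identities is taken from [6]. These identities imply that, in a commutative ring containing the rationals and for each $r\le K$, the first $r$ power sums of $K$ elements and their first $r$ elementary symmetric functions determine each other.

**Corollary 7.** *Fix $m\ge2$, $K,\ell\ge1$ and $\alpha>0$. The map $\mathcal T\mapsto\mathcal D^{\mathcal T,\alpha}_\ell$ is injective on multisets of $K$ topics if and only if $\ell\ge K$.*

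*Proof.* By Theorem 5 we may work with $\mathcal S^{\mathcal T}_\ell$ instead.

If $\ell\ge K$, we know the power sums $\sum_kt_k^{\,j}=KS_j$ for $j\le K$. They determine $\prod_k(y-t_k)$, and hence its multiset of roots $\{t_1,\dots,t_K\}$ in the integral domain $\mathbf R[x_1,\dots,x_m]$.

If $\ell<K$, take any distinct $q_1,\dots,q_K\in(0,1)$, and let $t_k=x_2+q_k(x_1-x_2)$. By the binomial theorem, $S_\ell$ depends only on the first $\ell$ power sums of the $q_k$. For every sufficiently small $\varepsilon\ne0$, the polynomial $\prod_k(y-q_k)+\varepsilon$ has a different set of $K$ distinct roots in $(0,1)$. These roots have the same first $K-1$ elementary symmetric functions as the $q_k$, and hence the same first $K-1$ power sums. They therefore define a different set of topics with the same $S_\ell$. □
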